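# A Short Convergence Proof for the Control Approach to Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract— In this paper, we give a short proof of the convergence theorem for the continuous time distributed optimization model of Wang and Elia. On a connected undirected graph with symmetric weights, all nodes converge to one common minimizer of a sum of finite convex functions, provided that a minimizer exists. The functions need not be smooth or strictly convex, and the optimal set need not be compact. The proof uses one dissipation inequality and one sequence of times, chosen so that the auxiliary state is asymptotically as close to a fixed multiplier as it ever gets. It needs no invariance principle, second Lyapunov function or bound on the subgradients.**

Keywords: Distributed optimization, Laplacian, subgradients, saddle-point dynamics, small gain theorem.

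## I. Introduction

Many tasks in networked estimation and learning require a group of nodes to minimize a sum of convex functions, with each node knowing a single term. The distributed subgradient method [2] needs a diminishing step size to reach an exact solution. Wang and Elia [1] replaced it with a feedback model in which an auxiliary state integrates the disagreement between neighbors. Their main result, [1, Theorem 3.2], states that in continuous time all nodes converge to one optimal point. Their analysis relies on LaSalle's invariance theorem and assumes that the optimal set is compact.

Gharesifard and Cortés [3, Theorem 4.1] treated the model as a differential inclusion and applied a set-valued invariance principle. They obtained convergence to the optimal set, and convergence to a point when that set is finite. The work closest to ours is that of Zeng, Yi and Hong [4, Theorem 4.1], which contains the simplest earlier proof of the full statement that we know. It also covers local constraints and the auxiliary state. That proof adds a nonsmooth Lyapunov function to the usual quadratic one, finds a cluster point at which the velocity vanishes, and shows that this point is a stable equilibrium. Related saddle-point flows have been analyzed with a strict Lyapunov function [5], with monotone mappings [6], and with Barbalat's lemma [7].

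In this paper, we show that the quadratic function is enough, and that there is no need to find an equilibrium among the cluster points. This function is the sum of a primal and a dual squared distance, and it is nonincreasing. We choose times at which the primal state tends to an optimal point *while the dual distance tends to its lower limit*. With the function centered at that optimal point, its limit is then accounted for entirely by the dual distance, so the primal distance tends to zero.

The multiplier and the dissipation inequality that we use are standard, and appear in essentially the same form in [3]. Centering a monotone distance at a cluster point is a classical device, see [8], [9]. Our comparison of sets of finite and infinite measure is the observation behind Barbalat's lemma and the almost cluster points of [10], [4]. The contribution is the choice of times by the lower limit of the dual distance, which we have not found in earlier work.

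Section II states the problem. Section III proves the main theorem. Section IV records, for completeness, a direct proof of the discrete time result of [1], and Section V concludes.

## II. Problem Formulation

Let $\mathcal G=(V,E)$ be an undirected graph on $V=\{1,\dots,m\}$, and let $N_i$ be the set of neighbors of node $i$. Node $i$ holds a convex function $f_i:\mathbb R^n\to\mathbb R$, and the network is to solve

$$\text{minimize}\quad \sum_{i=1}^m f_i(\hat x)\quad\text{over }\hat x\in\mathbb R^n. \tag{1}$$

*Assumption 2.1:* The set $X^*$ of minimizers of (1) is nonempty.

*Assumption 2.2:* The graph $\mathcal G$ is connected.

Unlike [1], we do not require $X^*$ to be compact. We write $f^*$ for the optimal value, a prime for transposition, and $\|\cdot\|$ for the Euclidean norm. For $x=(x_1,\dots,x_m)\in\mathbb R^{mn}$ we put $F(x)=\sum_i f_i(x_i)$, and we let

$$S=\{\mathbf 1\otimes\hat x \mid \hat x\in X^*\}.$$

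We use two textbook facts about finite convex functions on $\mathbb R^n$. They are continuous [11, Corollary 10.1.1], and their subdifferentials satisfy the sum rule $\partial(\sum_i f_i)=\sum_i\partial f_i$ [11, Theorem 23.8].

## III. The Continuous Time Model

In the model of [1], node $i$ has a state $x_i\in\mathbb R^n$ and an auxiliary state $z_i\in\mathbb R^n$, which obey

$$\begin{aligned}
\dot x_i&=\sum_{j\in N_i}a_{ij}(x_j-x_i)+\sum_{j\in N_i}a_{ij}(z_j-z_i)-g_i,\\
\dot z_i&=\sum_{j\in N_i}a_{ij}(x_i-x_j),
\end{aligned} \tag{2}$$

where $a_{ij}>0$ and $g_i(t)\in\partial f_i(x_i(t))$. A solution is a locally absolutely continuous pair $(x,z)$ on $[0,\infty)$ that satisfies (2) almost everywhere, for some choice of the subgradients.

*Assumption 3.1:* The weights are symmetric, that is, $a_{ij}=a_{ji}$.

Let $L$ be the weighted Laplacian, with diagonal entries $\sum_{j\in N_i}a_{ij}$, entries $-a_{ij}$ for $j\in N_i$, and zeros elsewhere. With $\mathbf L=L\otimes I_n$ and $G=(g_1,\dots,g_m)\in\partial F(x)$, the model reads

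$$\dot x=-\mathbf Lx-\mathbf Lz-G,\qquad \dot z=\mathbf Lx. \tag{3}$$

The matrix $\mathbf L$ is symmetric, and $x'\mathbf Lx=\frac12\sum_i\sum_{j\in N_i}a_{ij}\|x_i-x_j\|^2$. By connectivity, each of the conditions $x'\mathbf Lx=0$ and $\mathbf Lx=0$ says that all the $x_i$ agree. The range of $\mathbf L$ therefore consists of the vectors whose $m$ blocks sum to zero.

As in [1], we fix one equilibrium. Take $\hat x^*\in X^*$ and put $x^*=\mathbf 1\otimes\hat x^*$. The sum rule gives $g_i^*\in\partial f_i(\hat x^*)$ with $\sum_i g_i^*=0$, so $G^*=(g_1^*,\dots,g_m^*)$ equals $-\mathbf Lz^*$ for some $z^*$. The subgradient inequality at $x^*$ then reads

$$F(x)-f^*+(z^*)'\mathbf Lx\ge0\qquad\text{for all }x\in\mathbb R^{mn}. \tag{4}$$

This is the only property of $z^*$ needed in this section.

*Theorem 3.2:* Under Assumptions 2.1, 2.2 and 3.1, every solution of (2) satisfies

$$\lim_{t\to\infty}x(t)=\mathbf 1\otimes\hat x\qquad\text{for some }\hat x\in X^*.$$

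*Proof:* Define the continuous function

$$W(x)=F(x)-f^*+(z^*)'\mathbf Lx+x'\mathbf Lx .$$

By (4), $W(x)\ge x'\mathbf Lx\ge0$. If $W(x)=0$, then $\mathbf Lx=0$, hence $F(x)=f^*$, and so $x\in S$.

For any $s\in S$, let $V_s(t)=\|x(t)-s\|^2+\|z(t)-z^*\|^2$. Since $\mathbf Ls=0$ and $G'(x-s)\ge F(x)-f^*$, we have almost everywhere

$$\tfrac12\dot V_s=-x'\mathbf Lx-(z^*)'\mathbf Lx-G'(x-s)\le-W(x). \tag{5}$$

Thus every $V_s$ is nonincreasing, the solution is bounded, and $\int_0^\infty W(x(t))\,dt<\infty$.

Let $\ell=\liminf_{t\to\infty}\|z(t)-z^*\|$ and $\varepsilon>0$. Since $\dot z=\mathbf Lx$ is bounded, each of the arbitrarily late times with $\|z-z^*\|<\ell+\varepsilon/2$ starts an interval of fixed length on which $\|z-z^*\|<\ell+\varepsilon$. The last inequality therefore holds on a set of times of infinite measure, whereas $W(x)\ge\varepsilon$ holds only on a set of finite measure. Taking $\varepsilon=1/k$, we find times $t_k\to\infty$ with

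$$\|z(t_k)-z^*\|\to\ell\qquad\text{and}\qquad W(x(t_k))\to0 .$$

Pass to a subsequence along which $x(t_k)$ converges, say to $s$. Then $W(s)=0$, so $s\in S$. The function $V_s$ is nonincreasing and $V_s(t_k)\to\ell^2$, so $V_s(t)\to\ell^2$. Consequently,

$$\limsup_{t\to\infty}\|x(t)-s\|^2=\lim_{t\to\infty}V_s(t)-\liminf_{t\to\infty}\|z(t)-z^*\|^2=\ell^2-\ell^2=0. \qquad\blacksquare$$

*Remark 3.3:* The difficulty in the theorem is that $W$ does not involve $z$, so $W=0$ does not mean that the system is at rest. For example, if all $f_i$ vanish, then $W=0$ at every state $(0,z)$, but only the states with $\mathbf Lz=0$ are equilibria. The proof in [3] meets this difficulty by analyzing the motion inside an invariant set. The proof in [4] differentiates $F(x)+\frac12x'\mathbf Lx+x'\mathbf Lz$ along the solution to control $\dot x$, and then passes to the limit in the inclusion. One could also start from (5), bound the subgradients, apply Barbalat's lemma to make every cluster point of $x$ optimal, and exclude two distinct cluster points by Opial's argument [8]. The choice of $t_k$ makes each of these steps unnecessary. Beyond (5), the only information it takes from the dynamics is that $\dot z$ is bounded.

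Theorem 3.2 is the full assertion of [1, Theorem 3.2]. The convergence of the auxiliary state, proved in [4], can be deduced from it.

*Corollary 3.4:* Under the same assumptions, $(x(t),z(t))$ converges to an equilibrium of (3).

*Proof:* Let $x(t)\to s\in S$, and choose $\tau_k\to\infty$ with $z(\tau_k)\to\zeta$. Since $\dot z=\mathbf Lx\to0$, we have $z(\tau_k+\theta)\to\zeta$ uniformly for $\theta\in[0,1]$. For any fixed $y\in\mathbb R^{mn}$, the subgradient inequality gives

$$\tfrac12\tfrac{d}{dt}\|x-y\|^2\le F(y)-F(x)+(y-x)'\mathbf L(x+z).$$

Integrating over $[\tau_k,\tau_k+1]$ and letting $k\to\infty$ yields $0\le F(y)-f^*+\zeta'\mathbf Ly$. Hence $-\mathbf L\zeta\in\partial F(s)$, so $(s,\zeta)$ is an equilibrium, and (4) holds with $\zeta$ in place of $z^*$. By (5), $\|x-s\|^2+\|z-\zeta\|^2$ is nonincreasing. It tends to zero along $\tau_k$, and therefore as $t\to\infty$. $\blacksquare$

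*Remark 3.5:* Theorem 3.2 also holds, with the same proof, when the $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and the relative interiors of their domains have a common point. The sum rule remains valid in this case [11, Theorem 23.8], and lower semicontinuity of $W$ suffices to conclude that $W(s)=0$. Local constraints can thus be included as indicator functions.

## IV. The Discrete Time Model

The second theorem of [1] concerns the iteration

$$\begin{aligned}
x(k+1)&=x(k)-\beta\mathbf Lx(k)-\beta\mathbf Lz(k)-\beta\alpha G(x(k)),\\
z(k+1)&=z(k)+\beta\mathbf Lx(k),
\end{aligned} \tag{6}$$

where $\alpha,\beta>0$ and $G(x)=(g_1(x_1),\dots,g_m(x_m))$ is a fixed selection of subgradients with $G(x^*)=G^*$. Its proof is the classical small gain argument [12], for which we claim no novelty. We write it out so that neither theorem depends on a lemma of [1].

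Put $\tilde x=x-x^*$, $\tilde z=z-\alpha z^*$ and $u=\tilde x-\alpha(G(x)-G^*)$. Then (6) becomes the linear system

$$M:\quad\begin{aligned}
\tilde x(k+1)&=(1-\beta)\tilde x(k)-\beta\mathbf L\tilde x(k)-\beta\mathbf L\tilde z(k)+\beta u(k),\\
\tilde z(k+1)&=\tilde z(k)+\beta\mathbf L\tilde x(k),
\end{aligned}$$

with input $u$ and output $\tilde x$. The term $-\beta\tilde x(k)$ is the feedback with $-I$ described in the text of [1]. It is missing from the display there, and without it $M$ would always have a pole at $1$. The norm $\|M\|_{\mathcal H_\infty}$ is the $\ell_2$ gain of $M$ from rest. The static gain

$$\gamma=\max_{i\in V}\ \sup_{\hat x\ne\hat x^*}\frac{\|\hat x-\hat x^*-\alpha(g_i(\hat x)-g_i^*)\|}{\|\hat x-\hat x^*\|}$$

satisfies $\|u(k)\|\le\gamma\|\tilde x(k)\|$.

*Theorem 4.1:* Let Assumptions 2.1, 2.2 and 3.1 hold. If $\mu=\|M\|_{\mathcal H_\infty}$ and $\gamma$ are finite and $\mu\gamma<1$, then $x(k)\to\mathbf 1\otimes\hat x^*$.

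*Proof:* The component of $\tilde z(0)$ in $\ker\mathbf L$ has no effect on $\tilde x$, so we may assume that $\tilde z(0)=\beta\mathbf Lv$ for some $v$. Start $M$ from rest at time $-2$. The input $u(-2)=v/\beta$ produces this $\tilde z(0)$, and $u(-1)$ can be chosen to produce the given $\tilde x(0)$. With $c=\|u(-2)\|^2+\|u(-1)\|^2$, causality gives, for every $K$,

$$\sum_{k=0}^K\|\tilde x(k)\|^2\le\mu^2\Big(c+\gamma^2\sum_{k=0}^K\|\tilde x(k)\|^2\Big).$$

These sums are therefore at most $\mu^2c/(1-\mu^2\gamma^2)$, so $\tilde x(k)\to0$. $\blacksquare$

*Remark 4.2:* Theorem 4.2 of [1] also assumes $\beta<2/(2d_m+1)$, where $d_m$ is the largest weighted degree. We do not use this bound, and contrary to [1, Lemma 4.1], it does not make $M$ stable. On the ring of four nodes with unit weights it allows $\beta=1/3$. The Laplacian eigenvalue $\lambda=4$ then gives two poles of $M$ with product $1-\beta(1+\lambda)+\beta^2\lambda^2=10/9$. With $f_i(\hat x)=\|\hat x\|^2/(2\alpha)$ we have $u=0$, and (6) has unbounded solutions. Finiteness of $\|M\|_{\mathcal H_\infty}$ must therefore be read as part of the small gain hypothesis.

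## V. Conclusions and Discussion

We have derived the convergence of the continuous time model of [1] from a single dissipation inequality, by following the solution along times at which the dual distance approaches its lower limit. The argument gives no rate of convergence. It uses finite dimension to extract a convergent subsequence, and symmetry of the weights to cancel the cross terms in (5). Symmetry cannot simply be dropped, since the model may diverge on a weight-balanced directed graph [3, Example 5.2]. The same choice of times may be useful for other primal-dual flows whose dissipation controls only the primal state.
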